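# A Short Proof of Forward Invariance for Min-Norm Control of Linear Systems with Operational Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Menner and Lavretsky [1], with a corrected initial condition: an explicit control augmentation solves a min-norm quadratic program and keeps the outputs of a linear system within box constraints. The setting is theirs, namely state feedback, as many limited outputs as inputs, a vector relative degree, real negative design roots, and a cost weighted by the control sensitivity matrix. A correction is unavoidable, since a double integrator contradicts the statement as printed. We prove forward invariance of the standard polyhedron of high-order barrier theory from one fact of calculus, the sign of a derivative at a maximum. The argument needs no Nagumo Theorem, Comparison Lemma, Lagrange multipliers, or uniqueness of solutions. It also yields the exact set of initial states from which the constraints hold for every baseline command.

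## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ u,\ y$ | State, control input, limited output |
| $y^{\min},\ y^{\max}$ | Operational limits |
| $u_{\rm bl},\ \pi$ | Baseline control, control augmentation |
| $c_i,\ r_i$ | Output row and relative degree of $y_i$ |
| $\lambda_{ij},\ \tau_{ij}$ | Design roots, time constants $-1/\lambda_{ij}$ |
| $H_x,\ H_\pi,\ \alpha$ | Sensitivity matrices, diagonal scaling |
| $Y,\ Y_{\rm bl}$ | Modified output under total and baseline control |
| $z_{ij}$ | Signals linking $y_i$ to $Y_i$ |
| $\mathcal S,\ X_\star$ | Polyhedral and exact sets of initial states |

## I. Introduction

Linear controllers are easy to analyze, but they take no account of limits on the plant outputs. Menner and Lavretsky [1], building on [2], add to a given baseline controller a piecewise-affine correction that acts when a limit is threatened. Their main result has two parts. The correction solves a quadratic program (QP) [1, Theorem 1], and it enforces the limits forward in time [1, Theorem 2].

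This paper derives both parts, with a corrected initial condition, from one picture. Each closed-loop output is a clipped signal passed through first-order lags of unit gain, and such a lag cannot reach a new maximum above its input.

### A. Related Work

The proof in [1] uses the Karush–Kuhn–Tucker (KKT) conditions for optimality and applies the Nagumo Theorem [3] once per derivative. Cohen, Lavretsky, and Ames [4] treat square nonlinear systems. They use a compatibility lemma, a regularity theorem for parametric programs, the invariance theorem for exponential control barrier functions (CBFs), and a KKT case analysis.

The closest work, and the shortest proof known to us, is that of Mousavi, Cohen, Mestres, and Ames [5, Theorem 6 and Corollary 7], who allow more general affine constraints. They reduce the QP to a saturation, obtain a unique solution from Lipschitz continuity, and apply the Nagumo Theorem to a polyhedron. Our optimality argument is the square case of their reduction.

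That polyhedron, called $\mathcal S$ below, comes from the chains of first-order inequalities of Krstic and Bement [6], Nguyen and Sreenath [7], and Xiao and Belta [8]. Choi et al. [9] write the chain as a cascade. Konda, Ames, and Coogan [10] remove regularity hypotheses by using the barrier inequality outside the safe set, through comparison theorems. Xu and Alrifaee [11, Corollary 1] state a one-sided form of the envelope in Theorem 3(i), appealing to a maximum principle that they do not prove. Arguing at a maximum point is a classical method [12], and $X_\star$ is an output admissible set in the spirit of Gilbert and Tan [13].

### B. Contribution

The simplification lies in the invariance step. Once the chain is scaled to unit gain, all its signals have the same bounds as the output, so one chain serves both limits. The following observation then replaces the invariance theorem:

> If $z+\tau\dot z$, with $\tau>0$, never exceeds a bound, then $z$ has no maximum above that bound at a positive time, because $\dot z\ge0$ there.

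| Proof | Optimality | Invariance |
|---|---|---|
| [1] | KKT conditions | Nagumo Theorem at each order |
| [4] | Compatibility lemma, KKT conditions | Regularity of QP solutions, exponential CBF theorem |
| [5] | Saturation | Lipschitz continuity, uniqueness, Nagumo Theorem |
| This paper | Saturation | Sign of a derivative at a maximum |

The recursion of [6–8] can also be run with an integrating factor for each barrier function. Against that route the saving is smaller: we integrate nothing and introduce no barrier functions.

Theorem 2 of [1] is false as printed (Section IV). Our Theorem 2 uses the initial set $\mathcal S$, as do [4, 5]. To show that no strength is lost, Theorem 3 extends the conclusion to the largest initial set that works for every baseline command. The extensions in [1] to integral action and output feedback are not treated.

## II. Problem Formulation

Consider the system

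$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m, \tag{1}$$

with the component-wise operational constraints

$$y^{\min}\le y(t)\le y^{\max}, \tag{2}$$

where $y^{\min}\le y^{\max}$ are constant vectors. The input is $u=u_{\rm bl}+\pi$. The baseline signal $u_{\rm bl}$ may come from any controller.

**Definition 1 (Trajectory).** A trajectory is a pair $(x,u)$ on a time interval starting at $0$, such that $x$ is continuous and has left derivative $Ax(t)+Bu(t)$ at each $t>0$.

Dots denote left derivatives. The definition covers all classical solutions. It also covers piecewise continuous inputs, which we take to be left-continuous at their jumps.

**Definition 2 (Forward Invariance).** A set is forward invariant if every closed-loop trajectory that starts in it stays in it for as long as the trajectory is defined.

**Assumption 1.** The output has a vector relative degree $(r_1,\dots,r_m)$ with $r_i\ge1$. That is, the rows $c_i$ of $C$ satisfy $c_iA^kB=0$ for $0\le k\le r_i-2$, and the matrix $H_\pi$ with rows $c_iA^{r_i-1}B$ is nonsingular.

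Assumption 1 is in force throughout. The controllability and stability assumptions of [1] are not needed for Theorems 1–3.

## III. Augmentation Design: State Feedback Control

### A. Modified Constraints as a Chain of Lags

Choose real roots $\lambda_{ij}<0$ for $1\le j\le r_i$. As in [1], let $H_x$ have rows $c_i\prod_j(A-\lambda_{ij}I)$, and put $\alpha_i=\prod_j(-\lambda_{ij})>0$ and $\alpha=\operatorname{diag}(\alpha_i)$. The modified output and the modified constraints are

$$Y=H_xx+H_\pi u,\qquad \alpha y^{\min}\le Y\le\alpha y^{\max}. \tag{3}$$

Set $\tau_{ij}=-1/\lambda_{ij}>0$ and $p_{ij}(s)=\prod_{k=1}^{j}(1+\tau_{ik}s)$, with $p_{i0}=1$. Define

$$z_{ij}=c_i\,p_{ij}(A)\,x\quad(0\le j<r_i),\qquad z_{ir_i}=Y_i/\alpha_i. \tag{4}$$

The first of these signals is $z_{i0}=y_i$. Both lemmas below are proved in Appendix A.

**Lemma 1.** *Along every trajectory of (1),*

$$z_{ij}=z_{i,j-1}+\tau_{ij}\,\dot z_{i,j-1},\qquad 1\le j\le r_i,\quad t>0. \tag{5}$$

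### B. Analytical Solution of the Quadratic Program

Let $Y_{\rm bl}=H_xx+H_\pi u_{\rm bl}$. The QP of [1] is

$$\min_\pi\ \pi^TH_\pi^TH_\pi\pi\quad\text{subject to}\quad \alpha y^{\min}\le Y_{\rm bl}+H_\pi\pi\le\alpha y^{\max}. \tag{6}$$

The augmentation proposed there, with component-wise maxima, is

$$\pi=H_\pi^{-1}\Big(\max(0,\ \alpha y^{\min}-Y_{\rm bl})-\max(0,\ Y_{\rm bl}-\alpha y^{\max})\Big). \tag{7}$$

Let $\operatorname{sat}$ clip the $i$th component of a vector to $[\alpha_iy_i^{\min},\alpha_iy_i^{\max}]$. All theorems are proved in Appendix B.

**Theorem 1.** *For every $x$ and $u_{\rm bl}$, the augmentation (7) is the unique solution of (6). It gives $Y=\operatorname{sat}(Y_{\rm bl})$, so (3) holds.*

A *closed-loop trajectory* is a trajectory with $u=u_{\rm bl}+\pi$ and $\pi$ given by (7). Consider in particular $u_{\rm bl}=-Kx+v(t)$ with a piecewise continuous command $v$. The closed-loop vector field is then piecewise continuous in $t$ and globally Lipschitz in $x$, uniformly in $t$. Every such equation has exactly one solution on $[0,\infty)$ from each initial state [14, Theorem 3.2].

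### C. Constraint Satisfaction and Forward Invariance

**Lemma 2 (Maximum Principle).** *Fix a trajectory of (1) on $[0,T]$, an index $i$, and a real number $\beta$. Suppose that $z_{ij}(0)\le\beta$ for all $j<r_i$, and that $z_{ir_i}\le\beta$ on $[0,T]$. Then $z_{ij}\le\beta$ on $[0,T]$ for every $j$.*

Define the polyhedron

$$\mathcal S=\big\{x:\ y_i^{\min}\le c_i\,p_{ij}(A)\,x\le y_i^{\max}\ \text{ for } 1\le i\le m,\ 0\le j<r_i\big\}. \tag{8}$$

For $r_i=1$, this asks only that $y_i$ lie within its limits. For $r_i=2$, it asks the same of $y_i$ and $y_i+\tau_{i1}\dot y_i$.

**Theorem 2.** *Under Assumption 1 and with real roots $\lambda_{ij}<0$, the augmentation (7) makes $\mathcal S$ forward invariant for every baseline control. In particular, (2) holds along every closed-loop trajectory with $x(0)\in\mathcal S$.*

### D. Exact Set of Initial States

Let $A_{\rm CBF}=A-BH_\pi^{-1}H_x$. Eliminating $u$ from (1) by means of (3) gives

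$$\dot x=A_{\rm CBF}\,x+BH_\pi^{-1}Y. \tag{9}$$

Given $x_0$, let $x^+$ and $x^-$ solve (9) from $x_0$ with the constant inputs $Y=\alpha y^{\max}$ and $Y=\alpha y^{\min}$, respectively. Define

$$X_\star=\big\{x_0:\ Cx^-(t)\ge y^{\min}\ \text{ and }\ Cx^+(t)\le y^{\max}\ \text{ for all }t\ge0\big\}. \tag{10}$$

**Theorem 3.** *Under Assumption 1 and with real roots $\lambda_{ij}<0$, the following hold.*

*(i) For every $x_0\in\mathbb R^n$, each closed-loop trajectory from $x_0$ satisfies $Cx^-(t)\le y(t)\le Cx^+(t)$. Hence it satisfies (2) if $x_0\in X_\star$.*

*(ii) If $x_0\notin X_\star$, then for every gain $K$ there is a smooth command $v$ such that the closed-loop trajectory from $x_0$ with $u_{\rm bl}=-Kx+v(t)$ violates (2).*

*(iii) $\mathcal S\subseteq X_\star$. Equality holds if all $r_i\le2$ and the roots are labeled so that $\tau_{i1}\le\tau_{i2}$ whenever $r_i=2$.*

Relabeling the roots does not change the controller. Thus, up to relative degree two and with this labeling, the hypothesis of Theorem 2 is also necessary for a guarantee that covers every command. For a single fixed baseline, further initial states may be safe.

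### E. CBF-ability and Boundedness

In [1], the system is called CBF-able if $H_\pi$ is nonsingular and the roots can be chosen so that $A_{\rm CBF}$ is Hurwitz. For such roots, $\|e^{A_{\rm CBF}t}\|\le\kappa e^{-\mu t}$ with some $\kappa,\mu>0$. As observed in [1], every closed-loop state trajectory is then bounded. Indeed, $Y$ is bounded by Theorem 1, and (9) gives

$$\|x(t)\|\le\kappa e^{-\mu t}\|x(0)\|+\frac{\kappa}{\mu}\,\|BH_\pi^{-1}\|\,\sup_s\|Y(s)\|.$$

## IV. Double Integrator Study

Theorem 2 of [1] requires of the initial state only that the modified constraints (3) hold there. By Theorem 1, every state has this property once (7) is applied. The following example shows that the condition is insufficient, even if the baseline alone satisfies (3) and the output starts strictly within its limits.

Take $\dot x_1=x_2$, $\dot x_2=u$, and $y=x_1$, with limits $\pm1$ and $\lambda_{11}=\lambda_{12}=-1$. Then $H_x=[1\ \ 2]$ and $H_\pi=\alpha=1$. The system is controllable, and $A_{\rm CBF}$ has the double eigenvalue $-1$.

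The stabilizing baseline $u_{\rm bl}=-x_1-2x_2$ gives $Y_{\rm bl}\equiv0$. Hence (3) holds strictly at every state, and $\pi\equiv0$. From $x(0)=(0,3)$, however,

$$y(t)=3te^{-t},\qquad y(0)=0,\qquad y(1)=3/e>1.$$

The step that fails is in the proof of [1, Lemma 2], which asserts that each set of the chain lies inside the preceding one. The lower-order inequalities must instead be assumed at the initial time, which is what (8) does. In this example,

$$\mathcal S=X_\star=\{x:\ |x_1|\le1,\ |x_1+x_2|\le1\},$$

and this set excludes $(0,3)$.

## V. Conclusions

For a square linear system with a vector relative degree and real negative design roots, the augmentation of [1] clips the input of a chain of unit-gain lags. Optimality amounts to finding the nearest point of an interval. Invariance of $\mathcal S$ follows from the sign of a derivative at a maximum. Applied to the difference of two trajectories, the same argument identifies all initial states from which the constraints hold for every baseline command.

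## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** By (1) and (4),

$$z_{i,j-1}+\tau_{ij}\dot z_{i,j-1}=c_i\,p_{ij}(A)\,x+\tau_{ij}\,c_i\,p_{i,j-1}(A)\,Bu.$$

Since $p_{i,j-1}$ has degree $j-1$, Assumption 1 makes the last term vanish for $j<r_i$. For $j=r_i$, only the leading power of $A$ contributes to that term, which therefore equals $\tau_{i1}\cdots\tau_{ir_i}(H_\pi u)_i=(H_\pi u)_i/\alpha_i$. The first term is then $(H_xx)_i/\alpha_i$, so the sum is $Y_i/\alpha_i$. ∎

**Proof of Lemma 2.** Suppose not, and take the largest $j$ for which $z_{ij}$ exceeds $\beta$ somewhere on $[0,T]$. Then $j<r_i$, so $z_{ij}$ is continuous and attains its maximum at some $t_*$. Since $z_{ij}(0)\le\beta$, we have $t_*>0$, and so the left derivative $\dot z_{ij}(t_*)$ is nonnegative. By (5),

$$z_{i,j+1}(t_*)\ge z_{ij}(t_*)>\beta,$$

which contradicts the choice of $j$. ∎

## Appendix B: Proofs of Theorems

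**Proof of Theorem 1.** The substitution $Y=Y_{\rm bl}+H_\pi\pi$ is a bijection. It turns (6) into the minimization of $\sum_i(Y_i-Y_{{\rm bl},i})^2$ over the box (3), whose unique solution is $Y=\operatorname{sat}(Y_{\rm bl})$. Clipping a number $s$ to $[a,b]$ adds $\max(0,a-s)-\max(0,s-b)$ to it, which gives (7). ∎

**Proof of Theorem 2.** By Theorem 1, $z_{ir_i}$ always lies in $[y_i^{\min},y_i^{\max}]$. By (8), the other $z_{ij}$ start in that interval. Apply Lemma 2 on any $[0,T]$ where the trajectory is defined, first to $(x,u)$ with $\beta=y_i^{\max}$ and then to $(-x,-u)$ with $\beta=-y_i^{\min}$. All $z_{ij}$ stay in the interval, so $x(t)\in\mathcal S$. The case $j=0$ is (2). ∎

This completes the proof of the main result. It remains to determine how far the initial set can be enlarged.

**Proof of Theorem 3.** Put $u^+=H_\pi^{-1}(\alpha y^{\max}-H_xx^+)$ and $u^-=H_\pi^{-1}(\alpha y^{\min}-H_xx^-)$. Then $(x^+,u^+)$ and $(x^-,u^-)$ are trajectories of (1), with modified outputs $\alpha y^{\max}$ and $\alpha y^{\min}$.

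(i) By linearity, $(x-x^+,u-u^+)$ is a trajectory of (1). It starts at zero, and its modified output is $Y-\alpha y^{\max}\le0$. Lemma 2 with $\beta=0$ gives $C(x-x^+)\le0$. The same argument for $(x^--x,u^--u)$ gives $C(x^--x)\le0$.

(ii) Choose $v=Kx^\pm+u^\pm$. Along $x^\pm$ the baseline equals $u^\pm$, which satisfies (3), so $\pi=0$. Thus $x^\pm$ is the closed-loop trajectory for this command. If $x_0\notin X_\star$, one of the two violates (2).

(iii) The inclusion follows from Theorem 2 and (ii). For the equality, let $x_0\in X_\star$. Taking $t=0$ in (10) gives the inequalities in (8) with $j=0$.

Now suppose $r_i=2$. Put $w=c_ix^+-y_i^{\max}\le0$ and $q=w+\tau_{i1}\dot w$. Lemma 1 gives $q=c_ip_{i1}(A)x^+-y_i^{\max}$ and $q+\tau_{i2}\dot q=0$. Therefore

$$\tau_{i1}\frac{d}{dt}\Big(e^{t/\tau_{i1}}w\Big)=q(0)\,e^{(1/\tau_{i1}-1/\tau_{i2})t}.$$

If $q(0)>0$, the right side is at least $q(0)$ for all $t\ge0$, because $\tau_{i1}\le\tau_{i2}$. Then $w$ eventually becomes positive, a contradiction. Hence $q(0)\le0$, which is the upper inequality in (8) with $j=1$. The lower one follows in the same way from $w=y_i^{\min}-c_ix^-$. ∎
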